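\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\para}[1]{\medskip\noindent{\bf #1~~}}

\begin{document}
\title{A trichotomy for pattern-based CRFs combined with context-free grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MAP inference in a pattern-based CRF takes time linear in the length $n$ of the chain. Takhanov and Kolmogorov showed that it takes cubic time once a context-free grammar is added, and asked which grammars allow faster inference.

We answer this question for all models in which the derivation is part of the labeling, so that rule weights may vary along the chain. This covers every grammar in Greibach form and every real-time pushdown automaton. There are exactly three classes, with algorithms of complexity $O(n)$, $O(n^2\log n)$ and $O(n^3)$, and the class of a grammar is computable. The exponents are unconditionally optimal for dynamic programming: every grammar of the second class needs $(\min,+)$ circuits of size $\Omega(n^2)$, and every grammar of the third needs size $\Omega(n^3)$, although the input has only $O(n)$ weights. For unrestricted algorithms, every grammar outside the first class is as hard as the decision version of min-plus convolution. If derivations are hidden from the CRF, telling the linear case from the cubic one is undecidable.
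\end{abstract}

\section{Introduction}
In sequence labeling one looks for a word $x=x_1\ldots x_n$ over a finite set of labels $D$ that has the least energy. A {\em pattern-based CRF} \cite{Ye,TK13} is given by a finite set of words $\Lambda\subset D^+$ and has the energy
\[
E(x)=\sum_{\alpha\in\Lambda}\ \sum_{i\,:\,\alpha\text{ occurs in $x$ at }i}\psi^\alpha_i .
\]
The weights $\psi^\alpha_i\in\mathbb R\cup\{+\infty\}$ are computed from an observation. This energy can be minimized in time linear in $n$, but it cannot express nested dependencies such as syntax or RNA base pairing.

Takhanov and Kolmogorov \cite{TK14} therefore added to $E(x)$ the cost of a derivation of $x$ in a context-free grammar. They gave a cubic algorithm for general grammars and a linear one for interaction grammars of depth one. They closed by asking for other classes of grammars with faster inference, and suggested $LR(k)$ grammars as a candidate.

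We study this question when each label records the step of the derivation made at its position. Rule weights then become pattern weights, and may depend on the position and on the neighboring steps. To formalize this, let $\Sigma$ be a finite set of {\em tags}. Each tag has an {\em effect}, which is a fixed sequence of operations ``push $Z$'' and ``pop $Z$''; the latter is possible only if $Z$ is on top of the stack. A word is {\em balanced} if its effects lead from the empty stack to the empty stack. A {\em bracket language} $\cL\subseteq\Sigma^*$ is the set of balanced words accepted by a given deterministic finite automaton. This is the form used in the Chomsky--Sch\"utzenberger theorem \cite{CS}. Here are the main examples.
\begin{itemize}
\item For a grammar in Greibach form, tag each position with the rule $A\to aB_1\ldots B_k$ that produces it. This tag pops $A$ and pushes $B_k,\ldots,B_1$. (The first position uses copies of the start rules that omit the pop.) Then $\cL$ is the set of leftmost derivations. Runs of a real-time pushdown automaton that ends with the empty stack are tagged in the same way.
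\item An interaction grammar \cite{TK14} has rules $S\to SS\mid a\mid\varepsilon\mid uSv$. Tag each letter as unpaired, or by its place in a pair $(u,v)$. The first letter of $u$ pushes the pair and the last letter of $v$ pops it.
\item Dyck languages, and their intersections with regular languages, are bracket languages.
\end{itemize}
Labels may carry more information than tags, so we also fix a map $\tau:D\to\Sigma$. Given $n$ and the weights, the task is to compute
\begin{equation}\label{eq:map}
\min\{E(x)\mid x\in D^n,\ \tau(x)\in\cL\}.
\end{equation}

\para{Contributions.}
A {\em tropical circuit} has weights and constants as inputs, and binary gates $\min$ and $+$. It is the standard model of pure dynamic programming \cite{JS,Jukna}, and includes the Viterbi and CYK algorithms.

\begin{theorem}\label{th:main}
Every bracket language $\cL$ has a computable {\em degree} $d\in\{1,2,3\}$ with the following properties.
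\begin{enumerate}
\item[(a)] For all fixed $D,\tau,\Lambda$, the value \eqref{eq:map} can be computed in time $O(n)$ if $d=1$, $O(n^2\log n)$ if $d=2$, and $O(n^3)$ if $d=3$. The algorithms are tropical circuits.
\item[(b)] If $d\ge2$, then for some $D,\tau$ and $\Lambda=D^2$ every tropical circuit for \eqref{eq:map} has size $\Omega(n^d)$, for all $n$ in an infinite arithmetic progression.
\item[(c)] If $d\ge 2$, then for some $D,\tau$ and $\Lambda=D^2$, computing $\min_{0\le r,s<k}(\xi_r+\eta_s+\zeta_{r+s})$ for integer sequences $\xi,\eta,\zeta$ reduces in linear time to one instance of \eqref{eq:map} with $n=O(k)$. The weights grow by a factor polynomial in $k$.
\end{enumerate}
\end{theorem}

The table gives examples. In it $\#$ has no effect, $\bar a$ pops what $a$ pushes, $w$ ranges over $\{a,b\}^*$, and $\bar w$ is the word that pops $w$.
\begin{center}
\begin{tabular}{c|l}
$d=1$ & $w\bar w$;\quad $a^p\bar a^p\#^rb^q\bar b^q$;\quad interaction grammars of any fixed depth\\[2pt]
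$d=2$ & $w\bar w\#^r$;\quad $\#^ra^p\bar a^p\#^s$;\quad interaction grammars with one pair;\\
 & Dyck words over a third bracket type with one inserted factor $w\bar w$\\[2pt]
$d=3$ & $\#^s e^p a^q\bar a^q b^r\bar b^r\bar e^p$;\quad interaction grammars with two or more pairs;\\
 & Dyck words over a third bracket type with two such factors inserted
\end{tabular}
\end{center}
The second example line for $d=2$ shows why a new algorithm is needed. CYK is cubic on that language, and a left-to-right pass meets exponentially many stacks.

The languages $\tau^{-1}(\cL)$ are deterministic, and so have $LR(1)$ grammars \cite{Knuth}. Thus the cubic bound of \cite{TK14} is optimal for dynamic programming even for a fixed $LR(1)$ grammar with zero rule weights. Part (b) also applies to subtraction-free arithmetic circuits for the partition function, since these turn into tropical circuits of the same size.

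The theorem has three limits. First, part (b) does not apply to algorithms that use fast matrix multiplication. The problem in (c) contains the decision version of min-plus convolution \cite{CMWW}, for which such algorithms have recently gone below quadratic time \cite{AV}; no near-linear algorithm is known. Second, we do not allow a separate rule weight for each of the $\Theta(n^2)$ intervals. Third, the lower bounds need the CRF to see the tags. The upper bounds remain valid when it does not, but then no computable classification exists (Theorem~\ref{th:undec}).

\para{Related work.}
The closest work is that of Katsirelos, Maneth, Narodytska and Walsh \cite{KMNW} on grammar constraints. They give a quadratic algorithm for linear grammars, and a linear one for linear grammars that grow at fixed rates on both sides. By tagging letters with Greibach rules they also show that deterministic grammars are as hard as general parsing. Regular constraints on CRFs are treated in \cite{PKP}, and decoders that track only the stack height are used in parsing by tagging \cite{AC}. These are results about particular classes, and they do not determine the complexity of a given grammar. Koutris and Deep \cite{KD} study the exponent of a given grammar for a different problem, reachability in arbitrary graphs. They obtain a conditional dichotomy for all pairs of vertices, and leave open whether intermediate exponents occur for a single pair.

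Several of our tools are classical. The decomposition into short pumps comes from the proof of Parikh's theorem \cite{Parikh}. The exchange of subcircuits goes back to \cite{JS}, and it was combined with tree decompositions in \cite{FKZ}. We apply it to intersecting codes \cite{CL}, in a way close to the study of tree realizations of codes \cite{Kashyap}.

\section{Notation and preliminaries}
We may assume that every tag makes at most one stack operation. Otherwise pad all effects to the same length $r$ and split each tag into $r$ letters. An instance of the original problem becomes an instance of the new one by splitting labels and patterns. Conversely, one groups labels into $r$-tuples that spell a tag; a weight of a pair of tuples is then a sum of at most $2r$ weights of pairs. Both translations cost $O(n)$ gates.

Let the automaton of $\cL$ have $q$ states. Put $K=4^{q^2+1}$ and $P=K!$. ``Bounded'' means bounded in terms of $\cL$, and $c$ is a sufficiently large constant depending only on $\cL$.
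\begin{itemize}
\item {\em Positions} $0,\ldots,n$ lie between letters. The {\em height} at a position is the size of the stack there, and the height of a word is the largest such value. When a balanced factor is viewed as a word, it starts from the empty stack. An {\em arch} is a factor that runs from a push to the matching pop.
\item A balanced word is {\em narrow} if it has no two disjoint arches of height at least $c$. A stack is {\em plain} if it has period $P$ after its lowest $c$ and highest $c$ cells are deleted. A balanced word is plain if all its stacks are.
\item A {\em tree} of $x\in\cL$ has root $x$. Each node is a balanced factor: the empty word, a letter without effect, the concatenation of two children, or an arch around one child. The {\em type} of a node is the pair of states at its ends, and its {\em level} is the height there. We write $J\preceq I$ if $J$ is in the subtree of $I$, and call incomparable nodes {\em disjoint}. For $J\preceq I$, let $I\setminus J$ be the set of nodes in the subtree of $I$ but not in that of $J$. Let $\gamma(I,J)$ be the part of the stack at $J$ that lies above the stack at $I$.
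\item A {\em pump} at a node of type $(s,s')$ is a pair $(v,\bar v)$ such that $v$ is a loop at $s$, $\bar v$ is a loop at $s'$, $v\bar v$ is balanced, and $1\le|v\bar v|\le K$. We use only two kinds. In a {\em flat} pump one of the words is empty. In a {\em vertical} pump $v$ leaves a nonempty word $\beta$ on the stack; its {\em slopes} are $\rho=|\beta|/|v|$ and $\sigma=|\beta|/|\bar v|$. A node that has a vertical pump is a {\em peg}.
\item Inserting $v$ and $\bar v$ at the ends of the node gives a word of $\cL$. In its tree the node is replaced by an outer and an inner copy of the same type. Several pumps can be inserted at once, those at the same node in any nesting order. Of two pumps, either one {\em encloses} the other or they are {\em side by side}.
\item Let $\pi=(v,\bar v)$ be vertical. A pump not enclosed by $\pi$ is {\em parallel} to $\pi$ if the numbers of letters that it inserts to the left and to the right of $\pi$ are proportional to $(|v|,|\bar v|)$. Such a pump must enclose $\pi$.
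\item Let a vertical pump $\pi$ at $I$ enclose a vertical pump $\pi'$ at $J$, and let them push $\beta$ and $\beta'$. Then $\pi'$ {\em continues} $\pi$ if $\beta^P\gamma(I,J)\beta'^P$ has period $P$. Informally, the two pumps drive the same counter.
\end{itemize}

\begin{lemma}\label{lem:pumps}
Let $J\preceq I$, and let $u,u'$ be the parts of $I$ to the left and to the right of $J$. The vector $(|u|,|u'|,|\gamma(I,J)|)$ is a vector in $[0,K]^3$ plus the sum of the changes that certain pumps would make to it. These pumps are at nodes of $I\setminus J$, at most two at each node.
\end{lemma}
\begin{proof}
Treat $J$ as a leaf without letters. Color each node $U$ by its type and by whether $J\preceq U$. While some node $U$ has a proper descendant $U'$ of its own color, take a lowest such $U$ and replace it by $U'$. This never deletes $J$. Paths down from $U$ have at most $2q^2+1$ nodes, so at most $K$ letters are deleted. They form a vertical pump at $U$, or at most two flat ones. At the end at most $K$ letters remain.
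\end{proof}

We will use three consequences.
\begin{enumerate}
\item[(F1)] If at most one node of $I\setminus J$ has pumps, then $|u|+|u'|$ is bounded. Taking a leaf for $J$ bounds the length of $I$.
\item[(F2)] The stacks just before and after a letter consist of the stack at the lowest peg containing the letter (empty if there is none) and at most $K+2$ further cells. To see this, apply the lemma below that peg. Only vertical pumps at ancestors change the level, and there are none.
\item[(F3)] If the pegs in a subtree form a chain, its word is narrow. Indeed, by (F2) every arch of height at least $c$ contains a peg. The same holds for what remains of a subtree after one of its nodes is cut out.
\end{enumerate}

\para{Tables of partial costs.}
We run the automaton of $\cL$ together with an automaton that detects patterns, and charge each pattern at its last letter. This gives a trellis with $O(1)$ states at each position. All tables below are also indexed by the trellis states at the ends of their pieces, and these states must agree when pieces are joined. We omit them from the notation.

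A table {\em covers} a class of pieces if each entry is a minimum over a set of legal pieces that includes all those of the class. Our algorithms join only legal pieces. So they are correct as soon as they cover every word of $\cL$.

A {\em ray} is the set of intervals $[i,j]$ with $(i,n-j)=(a_0,b_0)+t(a,b)$, $t=0,1,\ldots$, for integers $0\le a_0,b_0,a,b\le K$. It is {\em central} if $a,b\ge1$. All rays together contain $O(n)$ intervals. Fix a vertical pump $\pi_I$ at every peg $I$. Call $I$ {\em centered} if all pumps at nodes outside its subtree are parallel to $\pi_I$.

\begin{lemma}\label{lem:W}
In time $O(n)$ one can compute a table $W(i,j)$, for $[i,j]$ on central rays, that covers the contexts (prefix and suffix) of all centered pegs.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pumps}, a centered peg and all its ancestors lie on central rays. Nodes disjoint from it have no pumps, so they have bounded length. It therefore suffices to start with $W(0,n)=0$ and pass to smaller intervals on central rays. Each step reads bounded words $v$ on the left and $v'$ on the right such that $vv'$ is balanced.
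\end{proof}

\begin{lemma}\label{lem:blind}
There is a finite automaton $\mathcal B$ whose moves read one letter and carry an increment in $\{-1,0,1\}$, with the following properties. A word that has an accepting run of total increment $0$ is balanced. Every plain narrow word has such a run, in which the running total stays within bounded distance of the height divided by $P$.
\end{lemma}
\begin{proof}
The automaton works in four phases. In the first it stores the whole stack, up to a bounded size. It then splits the stack as $\alpha\gamma$ and guesses a word $\beta$ of length $P$. From now on it represents the stack $\alpha\beta^h\gamma$, where $h$ is the running total, and operates on the bounded buffer $\gamma$. In the second phase it may remove a leading $\beta$ from $\gamma$, with increment $1$. In the third it may put one back, with increment $-1$. In the fourth it again stores the whole stack, starting from $\alpha\gamma$, and accepts when this is empty. If the total is $0$, then $h\ge0$ throughout and the simulation is faithful.

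In a narrow word the height never drops by $c$ before a highest position, and never rises by $c$ after it. So before that position, cells at least $c$ below the top survive until it. If the word is plain, those above the lowest $c$ cells spell copies of a single word $\beta$. The automaton removes each copy when it gets $c$ below the top. After the highest position it restores the copies as they are needed.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We restrict the labeling to a bounded number of periodic blocks, and let the CRF score the positions at which the blocks meet. The stack imposes linear equations on these positions.

A {\em template} is a tree of some $x\in\cL$ with finitely many chosen pumps. Its vertical pumps form a forest under enclosure. Join a pump to its parent if it continues the parent. The resulting components are {\em groups}, and the top pump of a group is its {\em leader}. The nonempty words of the pumps are {\em blocks}. We may omit blocks of vertical pumps that are not leaders. Let $v_1,\ldots,v_m$ be the remaining blocks from left to right, and let $\rho_b$ be the net change of height per letter of $v_b$.

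The coordinate $y_b$, $0<b<m$, will be the displacement of the {\em junction} between blocks $b$ and $b+1$. Put $y_0=y_m=0$. Let $V\subseteq\mathbb Q^{m-1}$ be defined by the equations
\[
\ell_G(y):=\sum_{b\in G}\rho_b\,(y_b-y_{b-1})=0\qquad\text{for all groups }G.
\]
A subspace is {\em intersecting} if any two of its nonzero vectors have a common nonzero coordinate. The template has {\em order} $d$ if setting some coordinates to zero ({\em freezing} them) cuts out of $V$ an intersecting subspace $V'$ of dimension $d$. A template of order $3$ also has order $2$, since we can freeze one more coordinate.

\begin{theorem}\label{th:lower}
If $\cL$ has a template of order $d\ge2$, then statements (b) and (c) of Theorem~\ref{th:main} hold for $\cL$ and $d$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:lower}}
Take a multiple $M$ of $P$ with $M\ge|x|+P$. Replace every vertical pump $t$ by the power of it that pushes a word $\beta_t$ of length $M$. If $t$ continues its parent $s$ and $\gamma$ is the stack word between them, then $\beta_s\gamma\beta_t$ has period $M$, that is,
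\begin{equation}\label{eq:comm}
\beta_s\gamma=\gamma\beta_t .
\end{equation}
By composition, \eqref{eq:comm} holds for any two nested pumps of one group. In particular the stack word between them is a prefix of a power of $\beta_s$, and has period $P$.

Let $x(p)$ be $x$ with $v_b^{p_b}$ inserted for every $b$. The finite automaton accepts all these words. For a parameter $N$, define $p^0$ as follows. The first block of a leader gets $5mN$, and every block not belonging to a leader gets $N$. The last block of a leader gets the value, at least $4mN$, for which its group pushes as much as it pops. Put $n=|x(p^0)|$; this is an affine function of $N$. We consider the vectors $p$ with $|x(p)|=n$ for which all displacements
\[
y_b=\sum_{b'\le b}|v_{b'}|\,(p_{b'}-p^0_{b'})
\]
satisfy $|y_b|<N/2$. Then $|p_b-p^0_b|<N$, and $\ell_G(y)$ is the net number of cells pushed by the blocks of $G$.

\begin{lemma}\label{lem:face}
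Order the groups by their last blocks. If all $\ell_G(y)$ are zero, then $x(p)$ is balanced. If $x(p)$ is balanced, then the first nonzero $\ell_G(y)$, if there is one, is positive.
\end{lemma}
\begin{proof}
Read $x(p)$ from left to right, taking each power $v_b^{p_b}$ as one step. A group $G$ is {\em open} between the two blocks of its leader. Let $e_G$ be the signed sum of its exponents read so far. By the choice of $p^0$, we have $e_G\ge2$ while $G$ is open. We claim the following invariant, as long as all closed groups have $\ell_G=0$. The current stack is the corresponding stack of $x$, with $\beta_s^{e_G}$ inserted at the level of the leader $s$ of each open group $G$.

Flat blocks and first blocks of leaders clearly preserve the invariant. So do letters of $x$, since inside a node they never pop below its level. When a block of a non-leader $t\in G$ is read, $G$ is the innermost open group. By \eqref{eq:comm} the stack ends with $\beta_s^{e_G}\gamma=\gamma\beta_t^{e_G}$, so the block just changes $e_G$.

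When the last block of a leader $s$ is read, the stack ends with $\beta_s^{e_G}$. If $\ell_G=0$, the invariant is preserved. If $\ell_G<0$, the block must pop a further copy of $\beta_s$ from what lies below. We show that this is impossible. If $s$ has no parent, fewer than $M$ cells lie below. If it has a parent $r$, then by \eqref{eq:comm} the stack below ends with $\beta_r\gamma$, where $\gamma$ is the stack word between $r$ and $s$. We would get $\beta_r\gamma=\gamma'\beta_s$ with $|\gamma'|=|\gamma|\le M-P$. The word $\beta_r\gamma\beta_s$ is then covered by $\beta_r$ and $\beta_s^2$, which have period $P$ and overlap in at least $P$ cells. So it has period $P$, and $s$ continues $r$, a contradiction.
\end{proof}

\para{The CRF.}
Let $D$ be the set of letter occurrences in $x(1,\ldots,1)$, with the obvious map $\tau$. Allow a pair of labels if they are consecutive occurrences, or the last and the first letter of one block. Require the labeling to begin and end as $x(1,\ldots,1)$ does. Weights $0$ and $+\infty$ on pairs express these conditions, and the allowed labelings are the words $x(p)$ of length $n$.

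For $b<m$, the pair that leaves block $b$ occurs exactly once, at a position that corresponds to $y_b$. Give it a variable weight $f_b(y_b)$. Forbid it if $|y_b|\ge N/2$, or if $b$ is frozen and $y_b\ne0$. Let $\mathcal Y$ be the set of allowed vectors $y$ whose word is balanced. Then \eqref{eq:map} becomes
\begin{equation}\label{eq:F}
F(f)=\min_{y\in\mathcal Y}\sum_b f_b(y_b).
\end{equation}
By Lemma~\ref{lem:face}, $\mathcal Y$ contains every point of $V'$ in the allowed range whose coordinates are multiples of all block lengths. Hence $|\mathcal Y\cap V'|=\Omega(n^d)$.

\para{Circuits.}
Take a tropical circuit for $F$. Since $F(f)=\lim_{\lambda\to\infty}F(\lambda f)/\lambda$, we may replace its finite constants by $0$. A {\em parse tree} of the circuit is obtained by unfolding it from the output, keeping one input of each $\min$ gate and both inputs of each $+$ gate. Ignore the parse trees that contain $+\infty$. Each of the others gives a linear form with integer coefficients, and $F$ is the minimum of these forms. Two finite sets of linear forms with the same minimum everywhere have the same convex hull. The forms in \eqref{eq:F} are $0/1$ vectors, so they are both the vertices and the only integer points of their hull. Therefore the parse trees give exactly the forms in \eqref{eq:F}.

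For each $y\in\mathcal Y\cap V'$ fix a parse tree. Every junction occurs in it at exactly one leaf. Call a set of junctions {\em heavy} if it contains the support of a nonzero vector of $V'$. No two heavy sets are disjoint. No singleton $\{b\}$ is heavy, because $d\ge2$ gives a nonzero vector of $V'$ with $y_b=0$. Take a lowest node of the parse tree whose set of junctions is heavy. It is a $+$ gate. Let $X_1,X_2$ be the sets below its two inputs, and let $X_3$ be the remaining junctions. None of the three sets is heavy.

Suppose that $y$ and $y'$ lead to the same gate and the same sets. Put $\delta=y'-y$, and let $\delta_k$ be $\delta$ with the coordinates outside $X_k$ set to zero. Exchanging the subtrees at the first input shows that $y+\delta_1$ and $y'-\delta_1$ belong to $\mathcal Y$. By Lemma~\ref{lem:face}, the vector $(\ell_G(\delta_1))_G$ and its negative are both lexicographically nonnegative. So $\delta_1\in V'$, and $\delta_1=0$ because $X_1$ is not heavy. In the same way $\delta_2=0$. Then $\delta=\delta_3\in V'$, so $\delta=0$. The circuit thus has at least $3^{-m}|\mathcal Y\cap V'|=\Omega(n^d)$ gates. This proves (b).

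\para{Convolution.}
We may assume that $d=2$. Choose two coordinates $a,b$ that determine a point of $V'$. Take a basis $\delta,\delta'$ of $V'$ with $\delta_b=\delta'_a=0$. These vectors share a nonzero coordinate $e$. Scale them so that $\delta_e=\delta'_e$ and all entries are multiples of all block lengths. For a suitable $N=\Theta(k)$, the points $r\delta+s\delta'$ with $0\le r,s<k$ lie in $\mathcal Y$.

Put $f_a(r\delta_a)=\xi_r$, $f_b(s\delta'_b)=\eta_s$ and $f_e(t\delta_e)=\zeta_t$. Forbid all other values of these three coordinates, and give the other coordinates cost zero. Finally add $\sum_{t=1}^{g}L^{g+1-t}\ell_{G_t}(y)$, where $G_1,\ldots,G_g$ are the groups in order. This term is linear in $y$, so it can be distributed among the $f_b$. It vanishes on $V$. The numbers $\ell_G(y)$ are integers of size $O(k)$. So by Lemma~\ref{lem:face} the term is at least $L/2$ on $\mathcal Y\setminus V$, once $L$ is a large multiple of $k$. If $L$ is also a large multiple of the largest absolute value in the input, then \eqref{eq:F} equals $\min_{r,s}(\xi_r+\eta_s+\zeta_{r+s})$. This proves (c). \qed

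\subsection{Six hard configurations}
We consider the following configurations of pumps in a tree, together with their mirror images. The pumps $\pi,\pi_0,\pi_1,\pi_2$ are always vertical; $\pi'$ and $\pi''$ may be of either kind.
\begin{enumerate}
\item[(Q1)] $\pi',\pi,\pi''$ are side by side, in this order.
\item[(Q2)] $\pi$ encloses $\pi_1$ and $\pi'$, which are side by side, in this order.
\item[(Q3)] $\pi$ encloses $\pi'$, which is flat, or has a different pair of slopes, or does not continue $\pi$. The pump $\pi''$ is neither enclosed by $\pi$ nor parallel to it.
\end{enumerate}
In the next three, $\pi$ encloses $\pi_1$ and $\pi_2$, which are side by side, in this order, and are not in the group of $\pi$.
\begin{enumerate}
\item[(C1)] In addition, $\pi''$ is neither enclosed by $\pi$ nor parallel to it.
\item[(C2)] In addition, $\pi$ encloses $\pi_0$, which lies to the left of $\pi_1$.
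\item[(C3)] In addition, $\pi_0$ is nested between $\pi$ and $\pi_1$ and is in the group of $\pi$. The pump $\pi'$ is either flat and lies between the left blocks of $\pi$ and $\pi_0$, or is nested between $\pi$ and $\pi_0$, is in their group, and has a left slope different from that of $\pi_0$.
\end{enumerate}
The {\em degree} of $\cL$ is $3$ if one of (C1)--(C3) occurs in a tree of a word of $\cL$. Otherwise it is $2$ if one of (Q1)--(Q3) occurs, and $1$ if none does.

\begin{lemma}\label{lem:configs}
Each of (Q1)--(Q3) gives a template of order $2$, and each of (C1)--(C3) gives a template of order $3$.
\end{lemma}
\begin{proof}
If no block is omitted, let $V_0\subseteq V$ be the subspace obtained by repeating each pump as a whole while keeping the total length. We write $\lambda,\lambda_1,\lambda',\lambda''$ for the changes in the numbers of repetitions of $\pi,\pi_1,\pi',\pi''$. Let $(a,b)$ be the block lengths of $\pi$. In (Q3) and (C1), let $\pi''$ insert $a''$ letters to the left of $\pi$ and $b''$ to the right. If a vertical pump encloses no other, call the junction between its blocks its {\em peak}. The peak has a nonzero coefficient in the equation of its group. On $V_0$ it is a strict convex combination of the two neighboring junctions. This also holds on $V$ if the pump is a group by itself.

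{\em Order $2$.} It suffices to find, in some $\ell_G$, a junction with nonzero coefficient that on $V_0$ is nonzero and is not a multiple of any other junction of $\ell_G$. Indeed, choose coordinates that form a basis of the dual of $V$. If every coordinate were a multiple of a basic one, then nothing could cancel this junction in $\ell_G$. So some coordinate depends on at least two basic ones. Freezing all basic coordinates but these two leaves a plane with three pairwise independent coordinates. A nonzero vector vanishes in at most one of the three, so the plane is intersecting.

In (Q1), the parameters $\lambda',\lambda$ are free on $V_0$. The junctions of $\pi$ are $l\lambda'$, $l\lambda'+a\lambda$ and $l\lambda'+(a+b)\lambda$, where $l$ is the length of $\pi'$. Take the peak.

In (Q2), the parameters $\lambda,\lambda_1$ are free. Let $(a_1,b_1)$ be the block lengths of $\pi_1$. The junctions are $a\lambda$, $a\lambda+a_1\lambda_1$, $a\lambda+(a_1+b_1)\lambda_1$, $-b\lambda$, and possibly a convex combination of the last two. Only the peak of $\pi_1$ has coefficients in the ratio $a:a_1$, and we take it.

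In (Q3), the parameters $\lambda'',\lambda$ are free. The junctions around $\pi'$ are $a''\lambda''+a\lambda$ and $-b''\lambda''-b\lambda$. They are independent, since $\pi''$ is not parallel to $\pi$. Every other junction is a multiple of $\lambda''$ or a strict convex combination of these two. By the assumption on $\pi'$, one of the two has a nonzero coefficient in the equation of the group of $\pi$.

{\em Order $3$.} Say that a coordinate {\em links} two others if it is a linear combination of them with both coefficients nonzero. Suppose that three coordinates form a basis of the dual of $V'$, and each pair of them is linked. Then $V'$ is intersecting. Indeed, if two nonzero vectors had disjoint supports, one of them would be nonzero at exactly one basic coordinate $i$. The other would vanish at $i$ and be nonzero at some basic $k$. Both would then be nonzero at the link of $i$ and $k$.

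In (C3), omit the right blocks of $\pi_0$ and, if it is vertical, of $\pi'$. In all three configurations the four blocks of $\pi_1,\pi_2$ are now consecutive. Let $i,k,j$ be the junctions before, between and after these two pumps. Their peaks link $i$ with $k$, and $k$ with $j$. It remains to link $i$ with $j$.

Suppose first that all other vertical pumps form one group. Its equation has nonzero coefficients at $i$ and $j$, since the adjacent blocks have nonzero slopes. It also has a nonzero coefficient at some junction to the left of $i$ or to the right of $j$, because two consecutive blocks there have different slopes. In (C2) these are the blocks of $\pi_0$, and in (C3) they belong to $\pi'$ and $\pi_0$. In (C1) they belong to $\pi''$ and $\pi$, since nested pumps with equal slopes are parallel. Freeze all other junctions to the left of $i$ and to the right of $j$. Then $i,k,j$ are a basis, and the remaining junction is the link.

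Otherwise all groups are singletons, so $V=V_0$ and its dimension is $3$. In (C1) we have $i=a''\lambda''+a\lambda$ and $j=-b''\lambda''-b\lambda$. So $i,k,j$ are a basis, and $bi+aj$ is a nonzero multiple of $\lambda''$. A junction next to a block of $\pi''$ is also such a multiple, and is the link. In (C2), $i,k,j$ are again a basis, and the junction before $\pi_0$ is $-(a/b)j$. The peak of $\pi_0$ is the link.
\end{proof}

\section{Linear time algorithm for degree 1}
A {\em tent} is a plain narrow word on an interval $[i,j]$ whose height at every position $t$ is within $c$ of $\min\{\rho(t-i),\sigma(j-t)\}$, where $\rho,\sigma$ are the slopes of some vertical pump. A balanced word is {\em simple} if it is a tent or has height at most $c$.

\begin{algorithm}[H]
\caption{Minimization for degree 1}\label{alg:lin}
\begin{algorithmic}[1]
\STATE compute the table $W$ of Lemma~\ref{lem:W}
\STATE compute a table $H(i,j)$, for $[i,j]$ on rays, that covers the simple words
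\STATE run a left-to-right pass over stacks of height at most $c$, which may also jump over an interval $[i,j]$ on a ray at cost $H(i,j)$
\STATE {\bf return} the smaller of the result of step 3 and $\min_{[i,j]}\,(W(i,j)+H(i,j))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:lin}
If $\cL$ has degree $1$, then Algorithm~\ref{alg:lin} computes \eqref{eq:map} in time $O(n)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:lin}}
Fix a tree of a word of $\cL$. Call a peg $I$ {\em steady} if all pumps in its subtree are vertical, have the slopes $\rho,\sigma$ of $\pi_I$, and continue $\pi_I$. Since (Q3) does not occur, every peg is steady or centered.

A steady peg $I$ is a tent. Indeed, its pegs form a chain because (Q2) does not occur, so $I$ is narrow. For each peg $J\preceq I$ the word $\gamma(I,J)$ has period $P$, so $I$ is plain by (F2). By Lemma~\ref{lem:pumps}, $|\gamma(I,J)|$ is within bounded distance of both $\rho|u|$ and $\sigma|u'|$. This gives the required heights at the ends of pegs. By (F1), every position of $I$ is within bounded distance of such an end.

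Suppose that all pegs are steady, and let $I$ be a maximal peg, with interval $[i,j]$. No pump outside its subtree encloses it. Since (Q1) does not occur, all such pumps lie on the same side of $I$. By Lemma~\ref{lem:pumps} we get $i\le K$ or $n-j\le K$, so $[i,j]$ is on a ray. Outside the maximal pegs the height is bounded, by (F2). Hence step 3 covers the word.

Otherwise let $I$ be a lowest peg that is not steady. It is centered. If it contains no other peg, it has bounded height. If it does, take a maximal peg $I'$ strictly below it. This peg is steady. Since (Q2) does not occur, the only node of $I\setminus I'$ that has pumps is $I$. By (F1), $I$ is a tent extended by a bounded number of letters, and so is itself a tent for large $c$. In both cases $I$ is simple, and step 4 covers the word.

\subsection{Algorithm's complexity}
Only step 2 needs an argument. Words of bounded height are recognized by a finite automaton. Their table is therefore given by the min-plus products, over the intervals $[i,j]$, of a fixed sequence of matrices of constant size.

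For tents, fix $\rho,\sigma$ and split $[i,j]$ at $k=\lfloor(\rho i+\sigma j)/(\rho+\sigma)\rfloor$. On $[i,k]$ run the automaton $\mathcal B$, and store in its state the difference between the running total and $\rho(t-i)/P$. By Lemma~\ref{lem:blind}, finitely many values of this difference suffice. Its update does not depend on $i$. On $[k,j]$ do the same with the line $-\sigma(t-k)/P$. The two stored differences and the numbers $i,k,j$ determine whether the total increment is zero. So we again need only interval products, now over $[i,k]$ and $[k,j]$.

Along a ray each of $i,k,j$ is monotone. Each family of intervals is thus either nested or a sliding window. For a nested family we extend the product letter by letter. For a window sliding to the right we use the usual two-stack method: keep a cut point, all suffix products to its left, and one running product to its right. When the left end passes the cut, move the cut to the right end and recompute. Each matrix is used at most twice. There are boundedly many rays and slopes, so the total time is $O(n)$. \qed

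\section{Algorithm for degree 2}
We will show that every word of $\cL$ has one of the following shapes. Here $w,w_1,w_2$ are narrow words, possibly empty.
\begin{enumerate}
\item[(S1)] The word is obtained from a balanced word of height at most $c$ by inserting disjoint factors $uwu'$ such that $uu'$ is plain.
\item[(S2)] Some centered peg is $uwu'$, where $uu'$ is plain and narrow.
\item[(S3)] Some centered peg is $uw_1yw_2u'$, where $uyu'$ has height at most $c$.
\item[(S4)] The word is $u_1u_2w_1yw_2u_3u_4$, and it is plain after $w_1,w_2$ are deleted. The height $h$ after $u_1$ is within $c$ of $\rho|u_1|$, and the height $h'$ before $u_4$ is within $c$ of $\sigma|u_4|$, where $\rho,\sigma$ are slopes of pumps. The heights in $u_2$ lie in $[h,h+c]$, and those in $u_3$ lie in $[h',h'+c]$.
\end{enumerate}

\begin{algorithm}[H]
\caption{Minimization for degree 2}\label{alg:quad}
\begin{algorithmic}[1]
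\STATE compute the table $W$, and a table $Y$ that covers the narrow words on all intervals
\STATE {\bf for} each of the shapes (S1)--(S4), compute a minimum that covers the words of this shape (Section~\ref{sec:cx})
\STATE {\bf return} the least of the four values
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:quad}
If $\cL$ has degree at most $2$, then Algorithm~\ref{alg:quad} computes \eqref{eq:map} in time $O(n^2\log n)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:quad}}
Fix a tree of a word of $\cL$. To {\em inflate} a peg is to insert one of its vertical pumps $P$ times. For pegs $J\preceq I$, say that $J$ is {\em attached} to $I$ if $\gamma(I,J)$ has period $P$ and keeps it under all inflations of pegs on the path from $I$ to $J$. The path includes its ends, and we measure from the outermost copy of $I$ to the innermost copy of $J$. Otherwise $J$ is {\em detached} from $I$. Three properties follow.
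\begin{itemize}
\item If $J$ is detached from $I$, then every peg below $J$ is detached from every peg above $I$.
\item If $J$ is attached to $I$, then nested vertical pumps on the path continue one another, also after inflations.
\item If several pegs $J$ are detached from $I$, then after suitable inflations none of the words $\gamma(I,J)$ has period $P$. Further inflations cannot restore the period, because deleting a factor whose length is divisible by $P$ preserves it. By the remark after \eqref{eq:comm}, pumps at these pegs are then not in the group of a pump at $I$.
\end{itemize}
We make these inflations whenever we appeal to (C1)--(C3). Call a peg $I$ {\em forked} if two disjoint pegs are detached from it. A forked peg is centered, since (C1) does not occur. In particular no peg is disjoint from it.

\medskip\noindent{\em Case 1: no peg is forked.}
Let $I$ be a maximal peg. The pegs detached from $I$ form a chain. Let $w$ be the highest of them, or the empty word if there are none. All pegs in $w$ belong to this chain, so $w$ is narrow. All other pegs in $I$ are attached to $I$. By (F2), $I$ is plain after $w$ is deleted. Outside the maximal pegs the height is bounded, so we have shape (S1).

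\medskip\noindent{\em Case 2: some peg is forked, and there are exactly two minimal pegs $I_1,I_2$.}
Let $J$ be the lowest peg above both. Let $w_1\succeq I_1$ and $w_2\succeq I_2$ be the maximal pegs strictly below $J$. They are narrow by (F3). Every other peg lies in $w_1$, in $w_2$, or on the path from $J$ to the root. Let $I$ be the lowest forked peg; it is centered and $J\preceq I$. If $I=J$, then (F2) gives shape (S3).

Otherwise let $I'$ be the next peg below $I$ on the path to $J$. It is not forked, so one of the minimal pegs, say $I_2$, is attached to $I'$. Delete $w_1$ from $I$. The remaining pegs are $I$ and those on the path from $I'$ to $I_2$. So the remaining word is narrow by (F3). By (F2), each of its stacks consists of a bounded part $\gamma(I,I')$, a word of period $P$ and a bounded top, or else is bounded. The remaining word is therefore plain, and we have shape (S2).

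\medskip\noindent{\em Case 3: some peg is forked, and there are at least three minimal pegs.}
There is a unique maximal peg $I$, and it is forked. As it is centered, there are no pumps outside its subtree, so the part of the word outside $I$ is bounded. Let $I_1,I_2$ be minimal pegs detached from $I$, from left to right. Since (C2) and its mirror image do not occur, every other minimal peg lies between them and is attached to $I$. There is at least one such peg. Hence the maximal detached pegs $w_1\succeq I_1$ and $w_2\succeq I_2$ are disjoint, and each contains just one minimal peg. So they are narrow. All pegs outside them are attached to $I$, so the word is plain after they are deleted.

Let $J$ be the lowest peg strictly above $w_1$. Let $u_1$ be the prefix before $J$, and $u_2$ the part of $J$ before $w_1$. No peg lies to the left of $w_1$, so the heights in $u_2$ are as required, by (F2). Let $\rho$ be the left slope of $\pi_J$. Consider a pump $\pi'$ at a node of $I\setminus J$ that inserts letters to the left of $J$. It is flat or it encloses $J$. Recall that $J$ is attached to $I$. If $\pi'$ were flat, or had a left slope other than $\rho$, then $\pi_I,\pi',\pi_J,\pi_{w_1},\pi_{w_2}$ would form (C3). So all such pumps enclose $J$ and have left slope $\rho$. By Lemma~\ref{lem:pumps}, the level of $J$ is within bounded distance of $\rho|u_1|$. The right side is symmetric, and we have shape (S4).

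\subsection{Analysis of complexity}\label{sec:cx}
\para{Narrow words.}
For stacks $\gamma,\gamma'$ of size at most $c$, the entry $Y(i,j;\gamma,\gamma')$ is a minimum over words on $[i,j]$ that lead from $\gamma$ to $\gamma'$. We start from empty intervals and extend by one letter on either side. We also allow $Y(i,j;\varepsilon,\varepsilon)$ as a candidate for $Y(i,j;\gamma,\gamma)$. This takes time $O(n^2)$.

A narrow word either has height less than $c$, or consists of two such words with an arch between them whose interior is narrow. By induction, $Y(i,j):=Y(i,j;\varepsilon,\varepsilon)$ covers the narrow words. The full table also covers narrow words extended on both sides by letters read at height at most $c$.

\para{Plain stacks.}
We encode a plain stack by a bounded {\em control} and a {\em counter} $h$. A stack with fewer than $2c+P$ cells is its own control, and $h=0$. Any other is uniquely $\alpha\beta^h\gamma$ with $|\alpha|=c$, $|\beta|=P$, $c\le|\gamma|<c+P$ and $h\ge1$; its control is $(\alpha,\beta,\gamma)$. A letter changes $h$ by at most one. So a forward or backward pass over all positions and plain stacks takes time $O(n^2)$. The moves between stacks with positive counters do not depend on $h$. They form a finite automaton $\mathcal C$ with increments in $\{-1,0,1\}$.

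\para{Shapes (S3) and (S4).}
For (S3), minimize $W(i,j)+Y(i,k;\varepsilon,\gamma)+Y(k,j;\gamma,\varepsilon)$. There are $O(n^2)$ terms.

For (S4), run a forward pass for $u_1$. Keep only the $O(n)$ pairs of a position $i$ and a stack $s$ such that $|s|$ is within $c$ of $\rho i$ for some slope $\rho$. From each of them jump to all $(k,s\gamma)$ at cost $Y(i,k;\varepsilon,\gamma)$. Then continue with a forward pass for $y$. Treat $w_2u_3u_4$ symmetrically from the right, and join the two tables. This takes time $O(n^2)$.

\para{A sweep over scales.}
In the other two shapes we need, for all pairs $(a,b)$, the cost of the words $u,u'$ around a hole $[a,b]$. The counter must have the same value at both ends of the hole. Trying all its values would take cubic time. Instead we use the fact that, within distance $\Delta$ of the hole, only a mismatch of $O(\Delta)$ can still be corrected.

Take an automaton with increments, run together with the trellis. Let $T(s,t)$ be the Laurent polynomial over $(\min,+)$ whose coefficient at $z^\delta$ is the least cost of a run on $[s,t]$ with total increment $\delta$. As before, states are implicit. For a power of two $\Delta$ and multiples $a_0,b_0$ of $\Delta$, the {\em square} with side $\Delta$ and corner $(a_0,b_0)$ is the set of pairs $(a,b)$ with $a_0\le a<a_0+\Delta$ and $b_0-\Delta<b\le b_0$. We use sides up to $2n$. Costs outside $[0,n]$ are $+\infty$.

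\begin{lemma}\label{lem:sweep}
Suppose that every square $S$ of side $\Delta$ has a {\em seed} polynomial $\Phi_S$, whose coefficients of degrees $|\delta|\le2\Delta$ can be computed in time $O(\Delta^2)$. Then all values
\[
U(a,b)=\min_{S\ni(a,b)}\ [z^0]\ \Phi_S\,T(a_0,a)\,T(b,b_0),
\]
where $(a_0,b_0)$ is the corner of $S$, can be computed in time $O(n^2\log n)$.
\end{lemma}
\begin{proof}
Go from large squares to small ones. For the largest, put $\Psi_S=\Phi_S$. Let $S$ have side $\Delta$, and let its parent $S'$ have side $2\Delta$ and corner $(a_0',b_0')$. Define $\Psi_S$ as the coefficientwise minimum of $\Phi_S$ and $\Psi_{S'}T(a_0',a_0)T(b_0,b_0')$, and keep only the degrees $|\delta|\le2\Delta$. The product adds at most $2\Delta$ letters. So it needs only the degrees $|\delta|\le4\Delta$ of $\Psi_{S'}$, which are available, and it costs $O(\Delta^2)$. For $\Delta=1$ the constant term of $\Psi_S$ is $U(a,b)$. There are $O(n^2/\Delta^2)$ squares of each side.
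\end{proof}

\para{Shape (S2).}
Use the automaton $\mathcal B$. The seed of a square is the coefficientwise minimum of $W(i,j)\,T(i,a_0)\,T(b_0,j)$, with $\mathcal B$ starting at $i$ and accepting at $j$. The minimum is over the intervals $[i,j]$ on central rays with
\[
i\le a_0,\qquad b_0\le j,\qquad \min\{a_0-i,\ j-b_0\}\le2\Delta .
\]
We return the minimum of $U(a,b)+Y(a,b)$, with the same state of $\mathcal B$ at $a$ and at $b$. By Lemma~\ref{lem:blind} all words counted are legal. A peg $[i,j]$ with hole $[a,b]$ is covered by the square whose side satisfies $\Delta\le1+\min\{a-i,j-b\}\le2\Delta$.

To compute the seeds, first tabulate $T(s,t)$ in degrees $|\delta|\le c'\Delta$, for every $\Delta$ and all multiples $s\le t$ of $\Delta$. Here $c'\ge2$ is a large constant. If $t-s<2\Delta$, do this directly. Otherwise add at most $2\Delta$ letters to an entry for $2\Delta$. Each entry costs $O(\Delta^2)$, and the total is $O(n^2\log n)$.

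Now fix a square and a central ray, and consider the intervals with $a_0-i\le2\Delta$; the other case is symmetric. They are $O(\Delta)$ consecutive intervals of the ray. Horner's rule, from the outermost to the innermost one $[i^*,j^*]$, computes the minimum of $W(i,j)T(i,i^*)T(j^*,j)$. This polynomial has degree $O(\Delta)$. Multiply it by $T(i^*,a_0)$ and by $T(b_0,j^*)$. Only the degrees $O(\Delta)$ of the last factor matter, and we get them from a tabulated entry by adding fewer than $\Delta$ letters. All of this takes time $O(\Delta^2)$.

\para{Shape (S1).}
First consider one inserted factor. Given costs $f_s$ and $g_t$, we minimize the sum of $f_s$, $g_t$ and the cost of a word $uwu'$ on $[s,t]$. A forward pass gives $F(a,h)$, the least value of $f_s$ plus the cost of a run through plain stacks from the empty stack at $s$ to counter $h$ at $a$. A backward pass gives the analogous $G(b,h)$. Controls are implicit. Apply Lemma~\ref{lem:sweep} to the automaton $\mathcal C$, with the seeds
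\[
[z^\delta]\,\Phi_S=\min\{F(a_0,h)+G(b_0,h')\mid \Delta\le h,h'\le5\Delta,\ h-h'=\delta\}.
\]
Require equal controls at $a$ and $b$. Fewer than $\Delta$ letters separate each end of the hole from the corner. So the counters stay positive, and all runs counted in $U(a,b)$ are legal. Conversely, a run with counter $h\ge2$ at the hole is covered by the square with $2\Delta\le h<4\Delta$. The values $h\le1$ are handled directly by $F(a,h)+G(b,h)$. Adding $Y(a,b)$ and minimizing gives a circuit of size $O(n^2\log n)$.

Every term of this circuit contains exactly one variable $g_t$. Reverse-mode differentiation \cite{BS} uses only the semiring operations and increases the size by a constant factor. It gives the coefficient of every $g_t$, that is, the best cost of arriving at each position $t$. On an interval of length $k$ the same construction has size $O(k^2\log k)$.

Finally, run a left-to-right pass over stacks of height at most $c$ by divide and conquer. To process an interval, first process its left half. Next relax the step across the middle and, separately for each stack, all inserted factors that start in the left half and end in the right half. Then process the right half. The time satisfies $R(k)=2R(k/2)+O(k^2\log k)$, so $R(n)=O(n^2\log n)$. \qed

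\section{Deciding the degree}
The trees of the words of $\cL$ form a regular tree language, and there are finitely many pumps. Each of the six configurations involves at most five pumps. A finite tree automaton can guess them and check their relative positions and slopes. To check whether one continues another, it remembers the last $P$ stack symbols along the path between them. Emptiness of tree automata is decidable, so the degree is computable.

This completes the proof of Theorem~\ref{th:main}. Part (a) follows from Theorems~\ref{th:lin} and~\ref{th:quad} and, for $d=3$, from the CYK algorithm on the trellis, as in \cite{TK14}. Parts (b) and (c) follow from Theorem~\ref{th:lower} and Lemma~\ref{lem:configs}.

The next statement shows why we made the derivation part of the labeling. Its proof is the standard argument of Greibach \cite{Greibach}; compare the similar result in \cite{KD}.

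\begin{theorem}\label{th:undec}
Consider minimizing $E(x)$, with $\Lambda=D^2$, over the words of length $n$ generated by a context-free grammar with terminals $D$. No algorithm can distinguish the grammars for which this problem has tropical circuits of size $O(n)$ from those for which it needs size $\Omega(n^3)$ for infinitely many $n$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main} there is a context-free language $\cL_1\subseteq D_1^*$ of the second kind. Given a context-free language $\cL_0\subseteq D_0^*$, form $\cL_0\#D_1^*\cup D_0^*\#\cL_1$. If $\cL_0=D_0^*$, this language is regular, and is of the first kind. Otherwise take $w\notin\cL_0$ and force the prefix $w\#$ by weights. What remains is the problem for $\cL_1$. Whether $\cL_0=D_0^*$ is undecidable.
\end{proof}

\section{Conclusions}
When a pattern-based CRF scores the steps of a derivation, the best exponent of dynamic programming is always $1$, $2$ or $3$, and six configurations of pumps determine which. Determinism of the grammar does not lower the exponent.

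Three questions remain. We do not know whether the logarithm for degree $2$ is necessary. Our algorithms may cover a labeling more than once, so they do not directly compute the partition function. Finally, their dependence on the size of the grammar is very large, and it would be useful to decide the degree in polynomial time.

\end{document}
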